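# Spare Plays in Learning With Guarantee: Lower Bounds and a Phase Transition for Constrained Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the constrained bandit model of Cai, Liu, Chen, and Lui, a policy selects $m$ of $M$ arms per round. It collects products of level-1 and level-2 rewards and must keep its average total level-1 reward above a threshold $\rho\in(0,m)$. We determine how far regret and violation can be reduced by giving the policy $k\ge1$ *spare plays*, with $m+k<M$, while the benchmark remains the best fixed feasible randomized selection of $m$ arms. Let $k^*=m-\lfloor\rho\rfloor-1$. For fixed $M,m,k,\rho$, the minimax value of the larger of regret and violation over $T$ rounds is $\Theta(\sqrt T)$ if $k<k^*$, is $\Theta((T\ln T)^{1/6})$ if $k=k^*$, and is $\Theta(1)$ if $k>k^*$. These rates hold for i.i.d. level-1 rewards and either stochastic or time-varying level-2 rewards. The worst case ranges over all feasible instances, with no feasibility margin assumed.

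**Index Terms**—Multi-armed bandit, lower bound, performance guarantee, resource augmentation, multi-level rewards

## 1 Introduction

Network applications often cope with uncertainty by over-provisioning. A secondary user can sense one more channel, a crowdsensing organizer can recruit one more participant, and a streaming platform can enlist one more transcoder. A designer then needs to know how much extra capacity makes up for not knowing the system's parameters.

Cai et al. [1] model these applications as a constrained multi-armed bandit (MAB) with two-level rewards. Their policy LG-S has $O(\sqrt{T\ln T})$ regret and violation for stochastic rewards. For time-varying rewards, they state bounds of $O(T^{2/3})$ and $O(T^{5/6})$ for their policy LG-V. Related work obtains rates near $\sqrt T$ [2], [3] and shows, in a neighboring model, that such rates are necessary [4]. The simulations in [1] also find that violation falls when more arms are selected.

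However, these results give the policy and the Oracle the same resources, so they do not say what extra selections are worth. Without a guarantee, one spare play already makes the regret bounded (Section 5.2). One might expect a second spare play to take care of the guarantee.

In this paper, we show that this expectation is wrong. For $0<\rho<1$ and $M\ge 2m$, the $\sqrt T$ barrier survives even when the policy selects $2m-2$ arms against the Oracle's $m\ge2$. The reason is that a tiny error in the mean of one heavily used arm can decide whether many weak arms are needed. The barrier then disappears in two steps, through an intermediate rate with exponent $1/6$.

**Contributions.** (i) We prove an $\Omega(\sqrt T)$ lower bound for $k<k^*$ and an $\Omega((T\ln T)^{1/6})$ lower bound for $k=k^*\ge1$, whenever $m+k<M$. (ii) We design two policies that attain the minimax order in $T$ for every $k\ge1$, including the logarithm. (iii) For $k=k^*\ge 1$, we show that the tradeoff between regret and violation has a jump. (iv) We show that the exponent $1/6$ is unattainable if payoffs are unrelated to level-1 rewards.

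Section 2 gives the model, and Section 3 the policies and theorems. Section 4 applies them to the settings of [1]. Section 5 discusses consequences, Section 6 reviews related work, and Section 7 concludes. The proofs are in the appendices.

## 2 Constrained Multi-Armed Bandit Model With Spare Plays

In round $t$, arm $i\in\{1,\dots,M\}$ has a level-1 reward $u_i^t\in[0,1]$, a level-2 reward $v_i^t\in[0,1]$, and a compound reward $g_i^t=u_i^tv_i^t$. Level-1 rewards are independent across arms and i.i.d. over time, with unknown mean vector $\boldsymbol u$. Level-2 rewards are of one of two kinds:

- *Stochastic:* i.i.d. over time and independent of the level-1 rewards.
- *Time-varying:* chosen arbitrarily before each round, possibly as a function of the past.

The Oracle uses a selection vector from
$$\mathcal X=\{\boldsymbol x\in[0,1]^M:\boldsymbol 1^\top\boldsymbol x=m\}.$$
A vector $\boldsymbol q\in\mathcal X$ is *feasible* if $\boldsymbol u^\top\boldsymbol q\ge\rho$, where $\rho\in(0,m)$ is known. We consider only instances that have a feasible vector.

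The policy selects $n=m+k<M$ arms. In round $t$, it chooses $\boldsymbol p_t\in[0,1]^M$ with $\boldsymbol 1^\top\boldsymbol p_t=n$. Dependent rounding [5] then draws a set $\mathcal I_t$ of exactly $n$ arms that contains arm $i$ with probability $p_i^t$. Both rewards of each selected arm are observed. Throughout,
$$r=\lfloor\rho\rfloor+1,\qquad k^*=m-r.$$

### 2.1 Regret

The regret of a policy $\pi$ is
$$\mathrm R_\pi(T)=\max_{\boldsymbol q\text{ feasible}}\mathbb E\sum_{t=1}^T\boldsymbol g_t^\top(\boldsymbol q-\boldsymbol p_t).$$
For stochastic rewards, this is Eq. (2) of [1]. For time-varying rewards, Eq. (1) of [1] as printed lets the Oracle change its vector every round. We keep the vector fixed, because sublinear regret is otherwise impossible. Indeed, let $u_i^t=1$ for all arms, and let $\boldsymbol v_t$ indicate a fresh uniformly random arm. Every policy then loses $(1-n/M)T$ to a changing Oracle.

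### 2.2 Violation

The violation is
$$\mathrm V_\pi(T)=\mathbb E\left[\Big(\sum_{t=1}^T(\rho-\boldsymbol u^\top\boldsymbol p_t)\Big)^+\right].$$
This is the long-term violation of [1], with the positive part taken in each run. We study the *minimax cost*
$$\mathrm C_k(T)=\inf_\pi\ \sup_{\text{instances}}\ \max\{\mathrm R_\pi(T),\mathrm V_\pi(T)\}.$$

## 3 Policy Design

Both policies learn a vector $\boldsymbol x_t\in\mathcal X$ for the compound reward. They spend the spare plays on exploration and on arms with high estimated level-1 reward.

Given scores $\boldsymbol s\in[0,1]^M$, rank the arms so that $s_{(1)}\ge\dots\ge s_{(M)}$, breaking ties by index. Let $Y$ be the set of the first $m$ arms and $\boldsymbol y$ its indicator. Put $\kappa=\max\{1,m-k+1\}$. For a parameter $0<\gamma\le1/(8M)$, define the shifted entropy divergence
$$D(\boldsymbol x,\boldsymbol z)=\sum_i\Big[(x_i+\gamma)\ln\frac{x_i+\gamma}{z_i+\gamma}-x_i+z_i\Big].$$
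The policies start from $\boldsymbol z_1=\boldsymbol 1$ and share the following procedure. It takes scores, a threshold $\sigma$, and a borrowing fraction $\alpha\in[0,1/2]$.

**Procedure Step$(\boldsymbol s,\sigma,\alpha)$**

1. Let $\mathcal X_t=\{\boldsymbol x\in\mathcal X:\boldsymbol s^\top\boldsymbol x\ge\min(\sigma,\boldsymbol s^\top\boldsymbol y)\}$ and $\boldsymbol x_t=\arg\min_{\boldsymbol x\in\mathcal X_t}D(\boldsymbol x,\boldsymbol z_t)$.
2. Set $f_i^t=\min\{1,x_i^t+\gamma\}$ and $\boldsymbol h=\boldsymbol f_t$. If $\alpha>0$, reset $h_i=(1-\alpha)x_i^t+\alpha/(4M)$ for every $i\notin Y$.
3. Starting from $\boldsymbol h$, raise the coordinates to 1 in rank order, stopping when their sum reaches $n$. Call the result $\boldsymbol p_t$.
4. Draw $\mathcal I_t$ from $\boldsymbol p_t$ and set $\hat g_i^t=g_i^t\mathbb 1(i\in\mathcal I_t)/p_i^t$.
5. Set $z_i^{t+1}=\min\{1,(x_i^t+\gamma)\exp(\gamma\hat g_i^t/4)-\gamma\}$.

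Line 3 is well defined for $k\ge1$, since $h_i\le x_i^t+1/(8M)$.

### 3.1 Spare Plays With Empirical Scores (SP-E)

SP-E relaxes the estimated constraint by an amount that the spare plays can repair. It does not need to know $T$.

**Algorithm 1. SP-E**

Set $\gamma=1/(8M)$. For $t=1,2,\dots$:

1. If $t\in\{1,2,4,\dots\}$, set each $s_i$ to the average of the bits recorded for arm $i$, or to 0 if there are none.
2. Run Step$(\boldsymbol s,\rho-s_{(\kappa)}/4,0)$.
3. For each $i\in\mathcal I_t$, record a fresh Bernoulli$(u_i^t)$ bit.

### 3.2 Spare Plays With Borrowing (SP-B)

When $k=k^*$, the reward and the guarantee together may occupy every play, so exploration must borrow from one of them. SP-B first borrows from the reward. Meanwhile it tracks the level-1 reward $\Sigma_t$ collected outside $Y$. Once this surplus is large enough, it borrows from the guarantee instead.

**Algorithm 2. SP-B**

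Input $T\ge2$ and $H\ge1$. Set $\gamma=1/(8MH)$, $\ell=3\ln(MT)$, and $\Sigma_1=1$. For $t=1,\dots,T$:

1. Let $N_i$ and $\bar u_i$ be the number and average of the level-1 observations of arm $i$, with $\bar u_i=0$ if $N_i=0$. Put $\lambda_i=\ell/\max\{1,N_i\}$.
2. Let $s_i$ be the largest $z\in[0,1]$ with $z-\bar u_i\le\sqrt{2z(1-z)\lambda_i}+\lambda_i$.
3. Set $\alpha=1/(2\sqrt{\Sigma_t})$ if $\Sigma_t<H^2$, and $\alpha=0$ otherwise.
4. Run Step$(\boldsymbol s,\rho,\alpha)$.
5. Set $\Sigma_{t+1}=\Sigma_t+\sum_{i\in\mathcal I_t\setminus Y}u_i^t$.

### 3.3 Regret and Violation Analysis

Every theorem below assumes $0<\rho<m$ and $m+k<M$, and holds for both kinds of level-2 rewards.

**Theorem 1.** *Fix $M,m,\rho$ and $k\ge1$. As $T\to\infty$,*
$$\mathrm C_k(T)=\begin{cases}\Theta(\sqrt T),&k<k^*,\\ \Theta\big((T\ln T)^{1/6}\big),&k=k^*,\\ \Theta(1),&k>k^*.\end{cases}$$

The lower bounds hold even if the level-2 rewards are known constants.

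**Theorem 2.** *(a) If $0\le k<k^*$, there is $c=c(M,\rho)>0$ such that $\mathrm C_k(T)\ge c\sqrt T$ for all large $T$.*

*(b) Let $k=k^*\ge1$ and $\eta\in(0,1/4)$. There is $c=c(M,\rho,\eta)>0$ such that the following holds for all large $T$ and all $1\le H\le c(T\ln T)^{1/6}$. If $\mathrm R_\pi(T)\le H$ on every instance, then on some instance*
$$\mathrm V_\pi(T)\ge T^{1/2-\eta}/H.$$

In the upper bounds, $C$ depends only on $M$.

**Theorem 3.** *For $k\ge1$, SP-E satisfies*
$$\max\Big\{\mathrm R_\pi(T),\ \mathbb E\sum_{t=1}^T(\rho-\boldsymbol u^\top\boldsymbol p_t)^+\Big\}\le C\sqrt T.$$
*If $k>k^*$, the right side can be replaced by $C$.*

**Theorem 4.** *For $k=k^*\ge1$, $T\ge 2$, and $H\ge1$, SP-B satisfies*
$$\mathrm R_\pi(T)\le CH,\qquad \mathrm V_\pi(T)\le C\ln^2T+\Big(\frac{C\sqrt{T\ln T}}H-\frac{H^2}{16n}\Big)^+.$$

*Proof of Theorem 1.* For $k<k^*$, combine Theorems 2(a) and 3.

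For $k=k^*$, apply Theorem 4 with $H$ a large constant multiple of $(T\ln T)^{1/6}$. Conversely, apply Theorem 2(b) with $\eta=1/12$ and $H=c(T\ln T)^{1/6}$. Regret at most $H$ then forces violation at least $T^{5/12}/H$, which exceeds $H$ for large $T$.

For $k>k^*$, Theorem 3 gives the upper bound. For the lower bound, let all level-1 rewards be 1, and let the level-2 rewards indicate one fixed unknown arm. No round has negative regret, and for some choice of that arm the first round costs at least $1-n/M$. ∎

## 4 Applications

The table applies the theorems to the three parameter settings of [1]. The last three columns list the numbers $n$ of selected arms that give each minimax cost.

| Application | $(M,m,\rho)$ | $\Omega(\sqrt T)$ | $\Theta((T\ln T)^{1/6})$ | Bounded |
|---|---|---|---|---|
| Multichannel selection | $(10,3,1.5)$ | 3 | 4 | $\ge5$ |
| Mobile crowdsensing | $(100,10,6)$ | 10–12 | 13 | $\ge14$ |
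| Crowdsourced transcoding | $(15,4,2.5)$ | 4 | 5 | $\ge6$ |

For example, a user who senses five channels does as well as an informed user with a fixed three-channel strategy, up to a total cost independent of $T$. Four channels do not suffice for this. These are worst-case statements, and the particular instances simulated in [1] may be easier.

## 5 Discussions

### 5.1 Regret and Violation Tradeoff

Let $k=k^*\ge1$. By Theorems 2(b) and 4, a regret requirement of $O(T^a)$ with $0\le a<1/6$ makes the optimal violation exponent exactly $1/2-a$. This exponent tends to $1/3$ as $a$ approaches $1/6$. Yet regret $C(T\ln T)^{1/6}$ permits violation $O(\ln^2T)$. Thus a constant-factor change in the regret requirement moves the violation from $T^{1/3-o(1)}$ to polylogarithmic.

The location of the jump has a simple explanation. Arms with level-1 mean near $\sqrt{\ln T/T}$ cannot be certified as unnecessary. Diverting a fraction $1/H$ of their plays to exploration costs violation $\sqrt{T\ln T}/H$. Such exploration is needed only if the other arms would cause regret $H$, which requires their total compound reward to be about $H^2$. Since $g_i^t\le u_i^t$, that reward brings a level-1 surplus of at least the same size. The surplus covers the cost when $H^3\gtrsim\sqrt{T\ln T}$.

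The compound structure is essential here. If payoffs may be unrelated to level-1 rewards, the minimax cost at $k=k^*\ge1$ is at least $T^{1/4-o(1)}$ (Appendix A).

### 5.2 Impact of the Guarantee Threshold

Without a guarantee, run Step with $k=1$, $\sigma=\alpha=0$, and $\gamma=1/(8M)$. Lemma 2 then bounds the regret by $32M^2$.

With a guarantee, and in the range of Theorem 1, the cost is bounded exactly when $k\ge m-\rho$. A stricter guarantee therefore needs fewer spare plays. It forces the Oracle's selection to overlap more with the best level-1 arms, and each shared arm serves both objectives.

## 6 Related Work

The two-level model is from [1]. Chen et al. [2] prove high-probability bounds of order $\sqrt{T\ln T}$ for its stochastic version, building on the optimistic approach of Agrawal and Devanur [6]. Bernasconi et al. [3] obtain $\tilde O(\sqrt T)$ bounds for a single play with adversarial rewards and stochastic constraints, without a feasibility margin. We adopt their use of mirror descent on moving estimates of the feasible set.

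Aggarwal [4] proves a $\sqrt{T\ln T}$ lower bound for online convex optimization with noisy constraint values, by hiding a constant shift of the constraint. Our anchor arms hide a shift in the same way. Theorem 2(b) combines this with the classical two-arm testing argument [7]. The new ingredients are the family of instances that withstands spare plays and the balance between the two tests.

Comparing an uninformed algorithm with an informed benchmark that has fewer resources is classical in paging [8] and auctions [9]. In unconstrained learning, Falck and Orton [10] and Bhaskara et al. [11] reduce regret by letting the learner keep the best of several choices. Lemma 2 adapts their idea that extra choices can dominate a learner that sees one round ahead. Saad and Blanchard [12] obtain constant regret with an extra expert under exp-concave losses. Feng et al. [13] obtain constant regret under knapsack constraints against an attainable satisficing target. We know of no earlier result that determines the number of spare plays needed under an unknown guarantee. The random bits in SP-E are a device from [14].

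## 7 Conclusion and Future Work

We determined the minimax order in $T$ of the larger of regret and violation for every positive number of spare plays, in both reward models. Our constants are not optimized, and the sharp dependence on $M$ and $m$ remains open. The hard instances depend on $T$, as usual in minimax analysis. It would also be interesting to find the transitions when several reward levels each carry a guarantee.

## Appendix A: Proof of Theorem 2

In this appendix, constants may depend on $M$ and $\rho$.

**Lemma 1.** *Suppose two instances differ only in one arm's level-1 reward, which is Bernoulli$(\nu)$ in the first and Bernoulli$(\nu')$ in the second, with $\nu,\nu'\in(0,1)$. Let $\mathbb E,\mathbb E'$ be their expectations and $\zeta=\big|\ln\frac{\nu(1-\nu')}{\nu'(1-\nu)}\big|$. For every statistic $Z\in[0,1]$ of a run and every $\beta\in(0,1/2]$,*
$$\mathbb E'Z\ge(\mathbb EZ)^{1+2\beta}\exp\big(-T\zeta^2/(4\beta)\big).$$

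*Proof.* Let $L$ be the likelihood ratio, first instance to second, of all $T$ rewards of that arm, observed or not. Under the second instance, $\ln L$ is a sum of $T$ independent terms with nonpositive mean and range $\zeta$. Hoeffding's lemma gives $\mathbb E'L^{1/\beta}\le\exp(T\zeta^2/(8\beta^2))$. By Hölder's inequality and $Z\le1$,
$$\mathbb EZ=\mathbb E'[LZ]\le(\mathbb E'Z)^{1-\beta}\exp\big(T\zeta^2/(8\beta)\big).$$
Rearrange, using $1/(1-\beta)\le1+2\beta\le2$. ∎

**The instances.** Fix an integer $1\le k'\le k^*$ and small $\theta,\mu>0$. A *loose* instance has three groups of arms:

| Group | Number | Level-1 reward | Level-2 reward |
|---|---|---|---|
| Anchors | $m-k'$ | Bernoulli with mean $\nu=\rho/(m-k')$ | 0 |
| Backups | $k'$ | constant $\theta$ | 0 |
| Paying arms | $k+1$ | Bernoulli with mean at most $\mu$ | 1 |

These groups use $n+1\le M$ arms, and any remaining arms have zero rewards. We have $\nu<1$ because $m-k'\ge r>\rho$. The anchors alone meet the guarantee.

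The corresponding *tight* instance lowers the mean of one anchor to $\nu-k'\theta$. It remains feasible, since the anchors and backups together give exactly $\rho$. Below, $\theta\to0$ as $T\to\infty$. Hence for large $T$, every anchor has mean at least $\theta$, and Lemma 1 applies with $\zeta\le C\theta$.

Define
$$B=\frac1T\sum_{t=1}^T\Big(\sum_{i\text{ paying}}p_i^t-k\Big)\le1.$$
The policy has $m+k$ plays, so the selection mass missing from the anchors and backups averages at least $B$ per round. In the tight instance, each missing unit costs at least $\theta$, and the paying arms supply at most $(k+1)\mu$. The violation there therefore satisfies
$$\mathrm V_\pi(T)\ge T\,\mathbb E'\big(\theta B-(k+1)\mu\big)^+.\tag{1}$$

**Part (a).** Take $k'=k+1$ and $\theta=T^{-1/2}$. Give every paying arm mean $\mu=\theta/(4(k+1))$. In the loose instance, the Oracle selects all anchors and all paying arms, so the regret is $\mu T(1-\mathbb EB)$.

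If $\mathbb EB\le1/2$, this regret is $\Omega(\sqrt T)$. Otherwise $Z=(B-1/4)^+$ has $\mathbb EZ\ge1/4$. Lemma 1 with $\beta=1/2$ gives $\mathbb E'Z\ge c$. By (1), the tight instance has violation at least $\theta T\,\mathbb E'Z\ge c\sqrt T$.

**Part (b).** Take $k'=k$, $\beta=\eta/2$, and
$$\Delta=\frac1{256H},\qquad\mu=\frac1{16\Delta^2T},\qquad\theta=c_0\beta\sqrt{\frac{\ln T}T}.$$
Choose $c_0>0$ so that $T\zeta^2\le4\beta^2\ln T$. Note that $\mu\Delta T=16H$. Also $\mu\to0$, uniformly over the permitted $H$.

For $j=1,2$, let loose instance $j$ give the $j$th paying arm mean $(1-\Delta)\mu$ and every other paying arm mean $\mu$. Write $\mathbb E_j$ for its expectation. Let $W_j$ be the time average of the selection probability of the $j$th paying arm.

The Oracle can earn $k\mu T$, while the policy earns $\mu T\,\mathbb E_j(k+B-\Delta W_j)$. The regret requirement thus implies
$$\mathbb E_j(\Delta W_j-B)\le\Delta/16.\tag{2}$$

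Put $B^-=(-B)^+$ and $W_j'=\min\{1,W_j+B^-\}$. The other $k-1$ paying arms carry mass at most $k-1$. Hence $W_1+W_2\ge1+B$, and so $W_1'+W_2'\ge1$.

The Bernoulli divergence satisfies $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$. So the divergence between the full reward tables of the two loose instances is at most $4T\mu\Delta^2=1/4$. By Pinsker's inequality, their total variation distance is below $1/2$. Therefore $\mathbb E_1W_1'+\mathbb E_2W_2'\ge1/2$.

Fix $j$ with $\mathbb E_jW_j'\ge1/4$. By (2),
$$\mathbb E_jB^+=\mathbb E_j(B+B^-)\ge\Delta\,\mathbb E_j(W_j+B^-)-\frac\Delta{16}\ge\frac{3\Delta}{16}.$$
Thus $Z=(B-\Delta/16)^+$ satisfies $\mathbb E_jZ\ge\Delta/8$.

The inequality $(k+1)\mu\le\theta\Delta/16$ is equivalent to
$$(k+1)(256H)^3\le c_0\beta\sqrt{T\ln T},\tag{3}$$
which holds if the constant $c$ in the theorem is small enough. Apply (1) and Lemma 1 to the tight version of instance $j$:
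$$\mathrm V_\pi(T)\ge\theta T\,\mathbb E'Z\ge\theta T\,(\Delta/8)^{1+2\beta}\,T^{-\beta}.$$
For large $T$, we have $\Delta/8\ge T^{-1/2}$ and $\theta T\ge2048\sqrt T$. The right side is then at least $T^{1/2-2\beta}/H$. ∎

**Unrelated payoffs.** Suppose the paying arms may have level-1 reward zero while keeping the same Bernoulli payoffs. The term $(k+1)\mu$ then disappears from (1), and (3) is not needed. The rest of the proof works for all $1\le H\le T^{1/4}$. Taking $H=T^{1/4-\eta}$ shows that the minimax cost is at least $T^{1/4-\eta}$ for large $T$, as claimed in Section 5.1.

## Appendix B: Properties of the Shared Procedure

From now on $k\ge1$, and $c,C>0$ depend only on $M$ and may change from line to line. Let $\mathbb E_t$ denote expectation conditional on the past before round $t$. Then
$$\mathbb E_t\hat{\boldsymbol g}_t=\mathbb E_t\boldsymbol g_t\le\boldsymbol u.$$
Let $Y^*$ be a set of $m$ arms with the largest means $u_i$, so that $\sum_{i\in Y^*}u_i\ge\rho$. We omit the index $t$ when discussing a single round.

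**Lemma 2.** *If $\boldsymbol p_t\ge\boldsymbol f_t/2$, then every $\boldsymbol q\in\mathcal X_t$ satisfies*
$$\frac\gamma4\,\hat{\boldsymbol g}_t^\top(\boldsymbol q-\boldsymbol f_t)\le D(\boldsymbol q,\boldsymbol z_t)-D(\boldsymbol q,\boldsymbol z_{t+1}).$$
*Moreover, $D(\boldsymbol q,\boldsymbol z_1)\le M$.*

*Proof.* We first show that $\boldsymbol z_{t+1}\le\boldsymbol f_t$. This is clear in coordinates with $f_i=1$. Otherwise $f_i=x_i+\gamma$ and $\gamma\hat g_i/4\le\gamma/(2f_i)\le1/2$. Since $e^a\le1+2a$ on $[0,1]$, we get $z_i^{t+1}\le f_i(1+\gamma/f_i)-\gamma=f_i$.

The vector $\boldsymbol z_{t+1}$ maximizes $\frac\gamma4\hat{\boldsymbol g}_t^\top\boldsymbol z-D(\boldsymbol z,\boldsymbol x_t)$ over $[0,1]^M$. First-order optimality and the three-point identity for Bregman divergences give
$$\frac\gamma4\,\hat{\boldsymbol g}_t^\top(\boldsymbol q-\boldsymbol z_{t+1})\le D(\boldsymbol q,\boldsymbol x_t)-D(\boldsymbol q,\boldsymbol z_{t+1}).$$
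The projection inequality gives $D(\boldsymbol q,\boldsymbol x_t)\le D(\boldsymbol q,\boldsymbol z_t)$. Since $\hat{\boldsymbol g}_t\ge\boldsymbol 0$, the first claim follows. The second holds because every logarithm in $D(\boldsymbol q,\boldsymbol 1)$ is nonpositive. ∎

For $j\le m$, let $d_j$ be the sum of $1-x_i$ over the first $j$ arms in the ranking. Also define
$$\delta=\sum_{i\in Y}(1-p_i),\qquad G=\boldsymbol s^\top(\boldsymbol p-\boldsymbol x),\qquad\xi=M\gamma\,\mathbb 1(\alpha=0).$$

**Lemma 3.** *(a) For $j\le m$, we have $G\ge s_{(j)}\min\{d_j,1/2\}$. If $d_j\le1/2$, then $p_i=1$ on the first $j$ arms.*

*(b) If $\delta>0$, then $k+\delta\le d_m+\xi$ and $G\ge s_{(\kappa)}/2$.*

*Proof.* (a) The vector $\boldsymbol p$ maximizes the total score among vectors between $\boldsymbol h$ and $\boldsymbol 1$ with mass at most $n$. Form $\boldsymbol x'\le\boldsymbol 1$ by adding mass $\min\{d_j,1/2\}$ to $\boldsymbol x$ on the first $j$ arms. The coordinatewise maximum of $\boldsymbol x'$ and $\boldsymbol h$ has mass at most $m+5/8\le n$. Hence $\boldsymbol s^\top\boldsymbol p\ge\boldsymbol s^\top\boldsymbol x'$, which gives the first claim. The second holds because $h_i\ge x_i$ on $Y$ and line 3 adds mass at least $7/8$.

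(b) If $\delta>0$, line 3 never reaches an arm outside $Y$. Thus $\sum_{i\notin Y}h_i=k+\delta>1$. Also $\sum_{i\notin Y}x_i=d_m$.

If $\alpha=0$, then $k+\delta\le d_m+M\gamma$. If $\alpha>0$, then $1<k+\delta\le(1-\alpha)d_m+\alpha/4\le\max\{d_m,1/4\}$, so $k+\delta\le d_m$.

Finally, $m-\kappa\le k-1$ gives $d_\kappa\ge d_m-(k-1)\ge7/8$. Apply (a) with $j=\kappa$. ∎

**Lemma 4.** *If the $m$ largest entries of $\boldsymbol s\in[0,1]^M$ sum to at least $\rho$, then $\min\{s_i,1-s_i\}\le m\,s_{(r)}$ for every $i$.*

*Proof.* This is immediate for arms of rank at least $r$. For the others, $r-1\le\rho\le\sum_{j<r}s_{(j)}+m\,s_{(r)}$ gives $\sum_{j<r}(1-s_{(j)})\le m\,s_{(r)}$. ∎

## Appendix C: Proof of Theorem 3

Epoch $j$ consists of the rounds $2^j\le t<2^{j+1}$. Let $\boldsymbol s^j$ be its score vector and $\epsilon_j=\|\boldsymbol s^j-\boldsymbol u\|_\infty$. Call the epoch *bad* if $s^j_{(\kappa)}<8M\epsilon_j$, and *good* otherwise. Put
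$$Q=\sum_{j\le\log_2T}2^j\,\mathbb E\big[\epsilon_j\mathbb 1(j\text{ is bad})\big].$$

**Estimation.** Every arm is selected with probability at least $\gamma$ in every round. By a Chernoff bound, it has at least $\gamma2^j/4$ bits before epoch $j$, except with probability $Ce^{-c2^j}$. Its bits are i.i.d. Bernoulli$(u_i)$, and their successive averages form a reverse martingale. Doob's maximal inequalities, together with Bernstein's moment generating function bound, therefore give
$$\Pr\big(|s_i^j-u_i|\ge\Delta\big)\le C\exp\Big(-\frac{c\,2^j\Delta^2}{u_i(1-u_i)+\Delta}\Big)\quad(0<\Delta\le1),\tag{4}$$
$$\mathbb E\epsilon_j^2\le C2^{-j}\max_iu_i(1-u_i)+Ce^{-c2^j}.\tag{5}$$
We also use the following bound, which is uniform in $b\ge0$ and follows by splitting the sum at $2^jb=1$:
$$\sum_{j\ge0}\big(2^jb+\sqrt{2^jb}\big)e^{-c2^jb}\le C.\tag{6}$$

**Violation.** Consider a round of epoch $j$ with $\delta>0$. We have $\boldsymbol s^\top\boldsymbol y\ge\sum_{i\in Y^*}s_i\ge\rho-m\epsilon_j$. Hence $\boldsymbol s^\top\boldsymbol x\ge\rho-s_{(\kappa)}/4-m\epsilon_j$. By Lemma 3(b),
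$$\boldsymbol u^\top\boldsymbol p\ge\boldsymbol s^\top\boldsymbol p-n\epsilon_j\ge\rho+s_{(\kappa)}/4-2M\epsilon_j.$$
The shortfall is zero in a good epoch and at most $2M\epsilon_j$ in a bad one.

If $\delta=0$, then $p_i=1$ on $Y$ and $p_i\ge\gamma$ elsewhere. Pairing the arms of $Y^*\setminus Y$ with those of $Y\setminus Y^*$ gives
$$(\rho-\boldsymbol u^\top\boldsymbol p)^+\le\sum_{(i,i'):\,u_{i'}<(1-\gamma)u_i}u_i\,\mathbb 1(s^j_{i'}\ge s^j_i).$$
Each event on the right requires an error of at least $\gamma u_i/2$ on one of its two arms. By (4), it has probability at most $Ce^{-c2^ju_i}$. Summing over rounds with (6), we obtain
$$\mathbb E\sum_t(\rho-\boldsymbol u^\top\boldsymbol p_t)^+\le C(1+Q).\tag{7}$$

**Regret.** Fix a feasible $\boldsymbol q$. Set $\boldsymbol q^j=\boldsymbol q$ in good epochs and $\boldsymbol q^j=\boldsymbol y$ in bad epochs. In a good epoch, $\boldsymbol s^\top\boldsymbol q\ge\rho-m\epsilon_j\ge\rho-s_{(\kappa)}/4$. So in both cases $\boldsymbol q^j\in\mathcal X_t$ throughout the epoch. For the fixed instance and $\boldsymbol q$, the vector $\boldsymbol q^j$ is a function of $\boldsymbol s^j$ alone.

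Let $S$ count the changes of $\boldsymbol q^j$ up to time $T$. Since $\gamma=1/(8M)$, we have $0\le D\le C$ on the cube. Telescoping Lemma 2 and using $\boldsymbol p_t\ge\boldsymbol f_t$ bounds the expected regret against the sequence $\boldsymbol q^j$ by $C(1+\mathbb ES)$. In a bad epoch,
$$\mathbb E_t\,\boldsymbol g_t^\top(\boldsymbol q-\boldsymbol y)\le\sum_{i\notin Y}q_iu_i\le m(s_{(\kappa)}+\epsilon_j)\le C\epsilon_j.$$
Consequently,
$$\mathrm R_\pi(T)\le C(1+\mathbb ES+Q).\tag{8}$$
We always have $S\le\log_2T$, and (5) gives $Q\le C\sqrt T$. This proves the first claim.

**The case $k>k^*$.** Now $\kappa\le r$. Let $b$ be the $r$th largest entry of $\boldsymbol u$. Lemma 4 gives $\min\{u_i,1-u_i\}\le mb$ for every $i$. In a bad epoch,
$$b\le s_{(r)}+\epsilon_j\le s_{(\kappa)}+\epsilon_j<(8M+1)\epsilon_j.$$
By (4), epoch $j$ is bad with probability at most $Ce^{-c2^jb}$. This bound is trivial if $b=0$. The Cauchy–Schwarz inequality, (5), and (6) yield
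$$Q\le C\sum_j\Big(\sqrt{2^jb}\,e^{-c2^jb}+2^je^{-c2^j}\Big)\le C.$$

It remains to bound $\mathbb ES$. A change between epochs $j$ and $j+1$ requires one of them to be bad, which has probability at most $Ce^{-c2^jb}$.

A change also requires $\boldsymbol s^j\ne\boldsymbol s^{j+1}$. In that case, either some arm has no bit before epoch $j$, or the first $2^{j+1}$ bits of some arm are not all equal. This has probability at most $Ce^{-c2^j}+C2^jb$.

Use the first bound when $2^jb>1$ and the second otherwise. Summing gives $\mathbb ES\le C$, and (7) and (8) complete the proof. ∎

## Appendix D: Proof of Theorem 4

Here $k=m-r$ and $\kappa=r+1$. The choice of $\alpha$ ensures that, in every round,
$$\boldsymbol p_t\ge\boldsymbol f_t/2,\qquad p_i^t\ge\frac1{8M\sqrt{\Sigma_t}}\quad(i\notin Y).\tag{9}$$
Define
$$a_t=\sum_{i\notin Y}p_iu_i,\qquad A=\sum_ta_t,\qquad\phi_t=\sum_ip_i\lambda_i,\qquad\psi_t=\sum_ip_i\sqrt{\lambda_i}.$$
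Note that $a_t=\mathbb E_t(\Sigma_{t+1}-\Sigma_t)$ and $\psi_t^2\le n\phi_t$.

**A high-probability event.** By Bernstein's inequality, except with probability $2MTe^{-\ell}$, all arms in all rounds satisfy
$$|\bar u_i-u_i|\le\sqrt{2u_i(1-u_i)\lambda_i}+\lambda_i.\tag{10}$$

For adapted $X_t\in[0,1]$, the processes $\exp\sum(X_t-2\mathbb E_tX_t)$ and $\exp\sum(\mathbb E_tX_t/2-X_t)$ are supermartingales. Hence each of the inequalities
$$\sum_tX_t\le2\sum_t\mathbb E_tX_t+\ell,\qquad\sum_t\mathbb E_tX_t\le2\sum_tX_t+2\ell$$
fails with probability at most $e^{-\ell}$.

Apply the first to $(\Sigma_{t+1}-\Sigma_t)/n$. Apply the second to $\frac1n\sum_{i\in\mathcal I_t}\lambda_i/\ell$ and to $\frac1n\sum_{i\in\mathcal I_t}\sqrt{\lambda_i/\ell}$. The sums of these last two over $t$ are always at most $C\ln T$ and $C\sqrt T$. We obtain
$$\Sigma_{T+1}\le2A+C\ell,\qquad\sum_t\phi_t\le C\ell^2,\qquad\sum_t\psi_t\le C\sqrt{T\ell}.\tag{11}$$
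Let $\mathcal E$ be the event that (10) and (11) hold. Then $\Pr(\mathcal E)\ge1-1/T$.

**Score errors.** On $\mathcal E$ we have $\boldsymbol s\ge\boldsymbol u$. So every feasible vector lies in every $\mathcal X_t$, and $\boldsymbol s^\top\boldsymbol y\ge\boldsymbol s^\top\boldsymbol x\ge\rho$.

Put $\Delta_i=s_i-u_i$ and $\omega_i=\min\{u_i(1-u_i),s_i(1-s_i)\}$. The larger of these two variances is at most $\omega_i+\Delta_i$. By (10) and the definition of $s_i$,
$$\Delta_i\le2\sqrt{2\omega_i\lambda_i}+\sqrt{2\Delta_i\lambda_i}+2\lambda_i.$$
Since $\sqrt{2\Delta_i\lambda_i}\le\Delta_i/2+\lambda_i$, this gives $\Delta_i\le\min\{1,\,6\sqrt{\omega_i\lambda_i}+6\lambda_i\}$.

Let $b=s_{(r)}$, and let $\mu$ be the $(m+1)$st largest entry of $\boldsymbol u$. Define $w=\sum_ip_i\Delta_i$ and $w'=\sum_{i\notin Y^*}p_i\Delta_i$. Lemma 4 gives $\omega_i\le mb$ for all $i$, and $\omega_i\le\mu$ for $i\notin Y^*$. Therefore
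$$w\le C\psi,\qquad w\le C\big(\sqrt{b\phi}+\phi\big),\qquad w'\le6\sqrt\mu\,\psi+6\phi.\tag{12}$$

**Lemma 5.** *On $\mathcal E$, every round satisfies*
$$\rho-\boldsymbol u^\top\boldsymbol p\le-\frac a{4n}+w'+C\phi+4\xi w.$$

*Proof.* We use two bounds. First, $\boldsymbol s^\top\boldsymbol x\ge\rho$ gives
$$\rho-\boldsymbol u^\top\boldsymbol p\le w-G.\tag{13}$$
Second, since $\boldsymbol s\ge\boldsymbol u$ and $Y$ has the highest scores, $\rho\le\sum_{i\in Y\cap Y^*}u_i+\sum_{i\in Y\setminus Y^*}s_i$. Subtracting $\boldsymbol u^\top\boldsymbol p$ gives
$$\rho-\boldsymbol u^\top\boldsymbol p\le\sum_{i\in Y}(1-p_i)s_i+w'-a.\tag{14}$$

If $\delta=0$, then (14) proves the lemma. So assume $\delta>0$ and put $\theta=s_{(r+1)}\le b$. Lemma 3(b) gives $G\ge\theta/2$. Also $a\le n\theta$, since $u_i\le s_i\le\theta$ outside $Y$.

*Case 1: $G\ge2w$.* By (13), the left side is at most $-G/2\le-a/(4n)$.

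*Case 2: $G<2w$ and $d_r>1/2$.* Lemma 3(a) gives $b\le2G<4w$. By (12), this forces $b\le C\phi$. Hence $w\le C\phi$ and $a\le nb\le C\phi$, and (13) suffices.

*Case 3: $G<2w$ and $d_r\le1/2$.* By Lemma 3(a), $p_i=1$ on the first $r$ arms and $bd_r\le2w$. Since $d_m\le d_r+k$, Lemma 3(b) gives $\delta\le d_r+\xi$. Also $\theta\le4w$. Thus
$$\sum_{i\in Y}(1-p_i)s_i\le\delta\theta\le d_r\theta+4\xi w.$$
If $b\le\phi$, then $d_r\theta\le\phi$. Otherwise (12) gives $w^2\le Cb\phi$, so $d_r\theta\le8w^2/b\le C\phi$. Now apply (14). ∎

**Violation.** Work on $\mathcal E$. In each round, one of the $m+1$ arms with the largest means lies outside $Y$. By (9), $a_t\ge\mu/(8M\sqrt{\Sigma_{T+1}})$. Summing and using (11) gives
$$\mu T\le C(A+\ell)^{3/2}.$$
By (11), (12), and Young's inequality,
$$\sum_tw_t'\le C(A+\ell)^{3/4}\ell^{1/2}+C\ell^2\le\frac A{8n}+C\ell^2.$$
Lemma 5 therefore yields
$$\sum_t(\rho-\boldsymbol u^\top\boldsymbol p_t)\le-\frac A{8n}+C\ell^2+4\sum_t\xi_tw_t.$$

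If $\alpha>0$ in every round, the last sum is zero. Otherwise it is at most $C\sqrt{T\ell}/H$, and $H^2\le\Sigma_{T+1}\le2A+C\ell$. In both cases,
$$\sum_t(\rho-\boldsymbol u^\top\boldsymbol p_t)\le C\ell^2+\Big(\frac{C\sqrt{T\ell}}H-\frac{H^2}{16n}\Big)^+.$$
The complement of $\mathcal E$ adds at most $m$ to $\mathrm V_\pi(T)$. Since $\ell\le C\ln T$, the violation bound follows.

**Regret.** Fix a feasible $\boldsymbol q$. Let $\tau$ be the first round with $\boldsymbol q\notin\mathcal X_\tau$, or $T+1$ if there is none. The event $\{t<\tau\}$ is determined before round $t$, and $\Pr(\tau\le T)\le1/T$. Summing Lemma 2 over $t<\tau$, and bounding each later round by $m$, gives
$$\mathbb E\sum_t\boldsymbol g_t^\top(\boldsymbol q-\boldsymbol f_t)\le\frac{4M}\gamma+m\le CH.\tag{15}$$

We have $p_i\ge f_i$ unless $\alpha>0$ and $i\notin Y$. In that case $\alpha/(4M)\ge\gamma$, so
$$f_i-p_i\le\alpha x_i\le2\alpha p_i=p_i/\sqrt{\Sigma_t}.$$
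Using $\mathbb E_t\boldsymbol g_t\le\boldsymbol u$, we get
$$\mathbb E\sum_t\boldsymbol g_t^\top(\boldsymbol f_t-\boldsymbol p_t)\le\mathbb E\sum_{t:\,\Sigma_t<H^2}\frac{a_t}{\sqrt{\Sigma_t}}=\mathbb E\sum_{t:\,\Sigma_t<H^2}\frac{\Sigma_{t+1}-\Sigma_t}{\sqrt{\Sigma_t}}.$$
Since $\Sigma_{t+1}\le(1+n)\Sigma_t$, each term is at most $C(\sqrt{\Sigma_{t+1}}-\sqrt{\Sigma_t})$. The sum telescopes to at most $C\sqrt{H^2+n}\le CH$. Adding (15) gives $\mathrm R_\pi(T)\le CH$. ∎
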